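# — Monotone Flooding —

Claude

*Autonomous unpublished manuscript*

# Exact Betti Numbers and Long Bars of Integer Point Clouds in ℝ³ in Subquadratic Time

## Abstract

The Flood complex makes persistent homology affordable on large 3D point clouds by giving up exactness. Exact methods build the Delaunay triangulation, which can have $\Theta(n^2)$ simplices. We show that this cost can be avoided. For $n$ integer points in $[0,U]^3$ with $U\le n^\kappa$, we compute the Betti numbers of the union of balls of any given $O(\log n)$-bit radius in expected time $O(n^{2-\nu})$, where $\nu>0$ depends only on $\kappa$. We also compute all bars longer than $\delta U$, exactly and in every degree, in expected time $n^{2-\nu}\delta^{-O(1)}$. The main step is a structure theorem. The bulk of a quadratic Delaunay triangulation splits into grid-shaped blocks, and on almost every block the Alpha complex is described by comparing one number per row with one number per column. The saving $\nu$ is very small, and the result is theoretical.

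## 1 Introduction

Persistent homology (PH) describes a finite set $X\subset\mathbb R^3$ through the unions $X_r$ of closed balls of radius $r$ around its points. The standard exact method filters the Delaunay triangulation by Alpha complexes [11]. Betti numbers then follow in time nearly linear in the number of simplices [10]. This number can be $\Theta(n^2)$, and so can the Betti numbers themselves [12]. Better bounds need assumptions such as small spread [13].

Scalable methods therefore approximate. Sparse filtrations accept a multiplicative error [9, 17]. The Flood complex of Graf, Pellizzoni, Uray, Huber and Kwitt [14] triangulates a few landmarks and records when $X_r$ covers each simplex. Recent work bounds its error and shows that in $\mathbb R^3$ it is inexact even if every point is a landmark [7, 15].

This leaves open whether exactness really costs quadratic time. Output size is no obstacle, since a Betti number is one integer and long bars are few. Yet we know of no subquadratic algorithm even for counting the voids of $X_r$, even for integer points.

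A compact description of the triangulation would not settle the question. Its quadratic part turns out to be a grid, and counting voids is a connectivity problem in a maze drawn on that grid. Such problems are hard in general, even if each cell is decided by a simple test on its row and column. The weak Fréchet distance is an example that needs time $n^{2-o(1)}$ under the Strong Exponential Time Hypothesis [6].

**Contribution(s).** For points with polynomially bounded integer coordinates, we (1) prove that the mazes arising from balls are almost everywhere *monotone*, and use this to compute in truly subquadratic expected time (2) the Betti numbers of $X_r$ and (3) the exact endpoints of all bars longer than a fixed fraction of the bounding cube. Result (1) is a statement about impossible weavings, in the spirit of Pach, Pollack and Welzl [16] and Aronov and Sharir [4], although its proof is different.

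## 2 Preliminaries

Throughout, $X$ consists of $n$ distinct integer points in $[0,U]^3$ with $U\le n^\kappa$. Constants may depend on $\kappa$. Homology has coefficients in $\mathbb F_2$, and algorithms run on a real RAM and always return the correct answer. A number is *short* if it is a fraction whose numerator and denominator are $n^{O(1)}$.

**General position.** Squared Čech filtration values are short, so distinct ones differ by $n^{-O(1)}$. We may therefore increase a short $r^2$ slightly so that it is short and is not such a value.

We may also assume that no four points are coplanar and no five cospherical. Replace the $i$-th point $x_i$ by $Mx_i+(i,i^2,i^3)$, where $M$ is a large power of $n$. The orientation and in-sphere determinants are polynomials in $M$ with nonzero constant term, so they do not vanish. After rescaling, the Čech complex at radius $r$ is unchanged. Bars move so little that rounding recovers the original ones.

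**Wet and dry simplices.** For $z=(p,z_4)\in\mathbb R^3\times\mathbb R$, put
$$h_x(z)=|x|^2-2\langle x,p\rangle+z_4,\qquad q(z)=|p|^2-z_4-r^2 .$$
The faces of the polyhedron $\{h_x\ge0\text{ for all }x\in X\}$ project to the Voronoi faces. The convex function $q$ equals $|p-x|^2-r^2$ where $h_x=0$. A Delaunay simplex is *wet* if $q\le 0$ somewhere on its dual face, i.e., if it lies in $\mathrm{Alpha}_r(X)$. Otherwise it is *dry*.

Let $G_r$ be the graph of dry Voronoi vertices and edges, with unbounded edges ending at a node $\infty$. Each wet face meets $X_r$ in a convex set. Pushing radially away from these sets, in order of decreasing dimension, retracts $S^3\setminus X_r$ onto the dry faces together with $\infty$. Hence $G_r$ has the same components as $S^3\setminus X_r$, and its cycles generate $H_1(S^3\setminus X_r)$.

**Tools.** We use three published results, for any fixed $\varepsilon>0$.

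- **(T1)** [3, Theorem 1.4] After $O(m^{1+\varepsilon})$ expected preprocessing of $m$ weighted points in $\mathbb R^d$, the semigroup sum over a semialgebraic range of constant complexity takes time $O(m^{1-1/d+\varepsilon})$.
- **(T2)** [2, 8] For $n\le S\le n^2$, after $O(S^{1+\varepsilon})$ preprocessing, ray shooting inside an intersection of $n$ halfspaces in $\mathbb R^4$ takes time $O(n^{1+\varepsilon}/\sqrt S)$. This finds the Delaunay tetrahedron across a given triangle.
- **(T3)** [1] A Euclidean minimum spanning tree (EMST) in $\mathbb R^3$ takes expected time $O(n^{4/3+\varepsilon})$. It has bounded degree and consists of Delaunay edges.

## 3 Monotone blocks

Let $P$ and $Q$ be vertex-disjoint paths on $X$. Their *join* $P*Q$ consists of the tetrahedra $\alpha\cup\beta$, for edges $\alpha$ of $P$ and $\beta$ of $Q$. Cut both paths into *pieces* of $k$ edges, the last possibly shorter. The join of two pieces is a *block*.

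The *rows* of a block are the edges of its first piece, called *walls*, and the vertices between them, called *strips*. Its *columns* are defined likewise from the second piece. The *entry* $(R,C)$ is the simplex $R\cup C$. It is defined unless both $R$ and $C$ are strips. Thus the entries are the tetrahedra and interior triangles of the block, and the dry entries form its part of $G_r$.

A *checkerboard* consists of rows $R,R'$ and columns $C,C'$ of one block such that
$$(R,C),\ (R',C')\text{ are dry},\qquad (R,C'),\ (R',C)\text{ are wet}. \tag{1}$$
A block without a checkerboard is *monotone*.

### 3.1 Intuition

Let $P$ and $Q$ sample two skew curves. The balls around $P$ form a ceiling with grooves in one direction, and those around $Q$ form a floor with grooves across them. An entry is dry if the ceiling is above the floor there. In a checkerboard, two rows and two columns weave over and under each other.

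If this happened throughout a large grid, ceiling and floor would both hug one smooth surface. Relative to that surface, each row and each column would have nearly constant height across a block. Constant heights cannot weave.

### 3.2 Theoretical results

Our main results are the following.

**Theorem 1.** *For every $\kappa$ there is $\nu>0$ such that the following holds. Given $n$ integer points in $[0,U]^3$ with $U\le n^\kappa$, and a fraction $r^2$ with numerator and denominator at most $n^\kappa$, the Betti numbers of $X_r$ can be computed in expected time $O(n^{2-\nu})$.*

**Theorem 2.** *For the same point sets and $0<\delta<1$, all bars of $(X_r)_{r\ge0}$ longer than $\delta U$ can be computed in expected time $n^{2-\nu}\delta^{-O(1)}$. This covers all degrees, and squared endpoints are returned as exact fractions.*

They rest on two structural statements, proved in Appendix A. Both assume the input of Section 2, in general position. Put $L=n^{1/10}\log^2 n$.

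**Proposition 3.** *In expected time $O(n^{1.99})$, the Delaunay tetrahedra can be partitioned into single tetrahedra and joins of paths with at most $L$ vertices. The expected numbers of these are $O(n^{19/10})$ and $O(n^{9/5})$, respectively.*

**Theorem 4.** *There is $\nu_0\in(0,1/100)$ such that the following holds for large $n$, $k=\lceil n^{\nu_0}\rceil$ and short $r^2$. If $P*Q$ consists of Delaunay tetrahedra and both paths have at most $L$ vertices, then at most $L^2/k^3$ of its blocks are not monotone.*

## 4 Computational aspects

Consider a constant-complexity condition on three consecutive vertices from each of the two pieces of a block. By (T1) with $d=9$, we can evaluate it row by row, with counts, minima or maxima, in total time $O(k^{19/10})$. We call this a *block query*. Wetness of an entry is such a condition.

### 4.1 Compressing a block

**Lemma 5.** *In expected time $O(k^{19/10})$ we can either certify that a block is not monotone, or find the number of components of its dry graph and determine which of its boundary tetrahedra are connected.*

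*Proof.* In a monotone block, the sets of dry entries of the walls of $P$ are nested, and so are those of the walls of $Q$. Sort both families by their numbers of dry entries. Merge the two lists using the numbers of dry wall–wall entries, and insert each strip according to its number of dry entries. This gives distinct numbers $f(R),g(C)$ such that
$$(R,C)\text{ is dry}\iff f(R)>g(C).$$
Block queries provide the counts and verify this equivalence. If it fails, the block is not monotone.

A dry Voronoi edge has dry endpoints. So we may assume that each strip has smaller $f$, or larger $g$, than its two neighbouring walls. Extend the rule to strip–strip cells. Such a cell is dry only if its eight neighbours are, so the components do not change.

Call a dry cell $(R,C)$ *stable* if $R$ maximizes $f$ on its maximal dry run $I$ in column $C$, and $C$ minimizes $g$ on its maximal dry run $I'$ in row $R$. The cells adjacent to the rectangle $I\times I'$ are then wet. So a stable cell maximizes $f-g$ on its component. Conversely, a maximizer is stable. Hence each component has exactly one stable cell.

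Let $f^-(R)$ be the supremum of the levels above which $R$ is connected to a row with larger $f$. Define $g^+(C)$ symmetrically. Stability means
$$f^-(R)\le g(C)<f(R)\le g^+(C),$$
so orthogonal range counting gives the number of components.

Now start at a dry cell in the first column. Move to the best column of its run, and then to the best row of the run in that column. The new row is dry in the first column, in the same component, and depends only on the old row. These moves form a forest on the rows, whose roots give stable cells. Range-extremum queries compute it in time $O(k\log k)$. The other three sides are symmetric. ∎

### 4.2 Betti numbers

*Proof of Theorem 1.* Apply Proposition 3 and cut the joins into $\tilde O(n^2/k^2)$ blocks. Apply Lemma 5 to each. By Theorem 4, only $\tilde O(n^2/k^3)$ blocks fail, and we list their tetrahedra explicitly. Replace every other block by a forest on its boundary tetrahedra, and record its number of interior components.

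The resulting *compressed graph* has size $\tilde O(n^2/k)$ and is built in time $\tilde O(n^2/k^{1/10})$. It gives the number of components of $G_r$, which is $\beta_2+1$ by Alexander duality. The EMST gives $\beta_0$.

It remains to find the Euler characteristic, i.e., to count wet simplices. An edge is wet iff an incident triangle is wet, or it has length at most $2r$ and its diametral ball contains no vertex of its link. Block queries count the wet simplices interior to each block. They also supply each block's contribution to these tests for its $O(k)$ boundary edges. All other simplices are handled explicitly. Finally, $\beta_1=\beta_0+\beta_2-\chi$, and we may take $\nu=\nu_0/20$. ∎

### 4.3 Long bars

*Proof of Theorem 2.* We may assume $\delta\ge1/n$, as otherwise the standard algorithm is fast enough. Degree 0 is read from the EMST. For degrees $j=1,2$, we first compute the rank $\beta_j^{r,s}$ of $H_j(X_r)\to H_j(X_s)$, for short $r^2,s^2$ with $r+\delta U/4\le s\le 3U$.

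Cover $[-4U,5U]^3$ by a generically translated cubical grid of mesh $\delta U/100$. Each of its $O(1/\delta)$ planes meets $O(n)$ Voronoi edges, because it carries a planar power diagram. So only $O(n/\delta)$ blocks have Voronoi vertices in more than one cell. We find these by block queries and list them explicitly.

*Degree 2.* By duality, $\beta_2^{r,s}$ counts the components of $G_r$ that avoid $\infty$ and contain a vertex of $G_s$. If an unlisted block contains such a vertex, then its whole cell misses $X_r$. So one block query per block suffices to mark these components in the compressed graph. Each contains a ball of radius $s-r$, so $\beta_2^{r,s}=O(\delta^{-3})$.

*Degree 1.* By duality, $\beta_1^{r,s}$ is the rank of the linking pairing between $H_1(X_r)$ and $H_1(S^3\setminus X_s)$.

The first group is generated by cycles of segments $xy$ with $x,y\in X$ and $|x-y|\le2r$. For each pair of cubes, keep only those segments that lie in the EMST of the points in the two cubes. Every discarded segment is homotopic in $X_s$ to a path of kept ones. Snap the kept segments to nearby lattice paths, which stay in $X_s$.

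For the second group, map each edge of $G_s$ to the set of lattice squares that it crosses. Edges inside unlisted blocks cross none, so the compressed graph gives the same images of cycles as $G_s$.

On both sides, the fundamental cycles of a spanning forest yield generating vectors of length $O(\delta^{-3})$. The linking number is obtained by filling the lattice cycle with squares and counting crossings. Linear algebra gives the rank, which is $O(\delta^{-3})$.

*Endpoints.* Four such ranks count the bars in a box of the birth–death plane. Cover the region of lengths above $\delta U/2$ by boxes of side at most $\delta U/20$, and recursively subdivide the nonempty ones. Each level has $\delta^{-O(1)}$ nonempty boxes. After $O(\log n)$ levels, rational reconstruction gives the short squared endpoints. We undo the perturbation of Section 2 by rounding and keep the bars longer than $\delta U$. ∎

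## 5 Discussion

For polynomially bounded integer points in $\mathbb R^3$, Betti numbers and long bars can be computed exactly in less time than it may take to list the Alpha complex. The full diagram can have quadratic size [12], so some restriction on the output is necessary.

The saving $\nu$ is tiny and decreases with $\kappa$, so these algorithms do not compete with the Flood complex in practice, and we report no experiments. The bound on the coordinates is used essentially. Arbitrary real coordinates, weighted points and higher dimensions remain open.

## References

[1] P. Agarwal, H. Edelsbrunner, O. Schwarzkopf, E. Welzl. Euclidean minimum spanning trees and bichromatic closest pairs. *Discrete Comput. Geom.*, 1991.

[2] P. Agarwal, J. Matoušek. Ray shooting and parametric search. *SIAM J. Comput.*, 1993.

[3] P. Agarwal, J. Matoušek, M. Sharir. On range searching with semialgebraic sets II. arXiv:1208.3384.

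[4] B. Aronov, M. Sharir. Almost tight bounds for eliminating depth cycles in three dimensions. *Discrete Comput. Geom.*, 2018.

[5] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[6] K. Buchin, T. Ophelders, B. Speckmann. SETH says: weak Fréchet distance is faster, but only if it is continuous and in one dimension. *SODA*, 2019.

[7] M. Campos, W. Ott. Persistent homology of full Flood complexes. arXiv:2612.05455.

[8] T. Chan. Output-sensitive results on convex hulls, extreme points, and related problems. *Discrete Comput. Geom.*, 1996.

[9] A. Choudhary, M. Kerber, S. Raghvendra. Improved topological approximations by digitization. arXiv:1812.04966.

[10] C. Delfinado, H. Edelsbrunner. An incremental algorithm for Betti numbers of simplicial complexes on the 3-sphere. *Comput. Aided Geom. Design*, 1995.

[11] H. Edelsbrunner. The union of balls and its dual shape. *Discrete Comput. Geom.*, 1995.

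[12] H. Edelsbrunner, J. Pach. Maximum Betti numbers of Čech complexes. *SoCG*, 2024.

[13] J. Erickson. Dense point sets have sparse Delaunay triangulations. arXiv:cs/0110030.

[14] F. Graf, P. Pellizzoni, M. Uray, S. Huber, R. Kwitt. The Flood complex: large-scale persistent homology on millions of points. arXiv:2509.22432.

[15] The Flood complex: sharper guarantees and faster computation. arXiv:2612.22594.

[16] J. Pach, R. Pollack, E. Welzl. Weaving patterns of lines and line segments in space. *Algorithmica*, 1993.

[17] D. Sheehy. Linear-size approximations to the Vietoris–Rips filtration. *Discrete Comput. Geom.*, 2013.

---

# Supplementary Material

## A Theory

### A.1 Proof of Theorem 4

Put $\ell=n^{1/100}$ and $\mu=n^{-1/1000}$. We choose constants in the order $J,t,t',\nu_0$, the first three large and the last small. Constants in $O(\cdot)$ may depend on all of them. Bounds on degrees, and the exponents in $n^{O(1)}$, do not depend on $t$ or $t'$.

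For walls $\alpha$ and $\beta$, write $\alpha^*$ and $\beta^*$ for the 2-planes in $\mathbb R^4$ spanned by their dual faces, and $z_{\alpha\beta}=\alpha^*\cap\beta^*$. For fixed $\alpha$, the points $z_{\alpha\beta}$ form a convex chain in $\alpha^*$, and symmetrically for fixed $\beta$.

#### Step 1: A well-spread array of checkerboards

Suppose that more than $L^2/k^3$ blocks contain a checkerboard. In a checkerboard, both rows or both columns are walls. Exchange $P$ and $Q$ if necessary, and pigeonhole on the positions within a block. Then each piece of $P$ carries two fixed rows $R,R'$, each piece of $Q$ carries two fixed *walls* $C,C'$, and (1) holds for at least $L^2/k^8$ pairs of complete pieces. Call these pairs *adjacent*.

Group the pieces into intervals of about $\ell$ edges. For a vertex $a\notin\alpha$ of $P$, the values $h_a(z_{\alpha\beta})$ lie between $n^{-O(1)}$ and $n^{O(1)}$. As $\beta$ runs along $Q$, they form at most three monotone stretches. So they vary by a factor above $1+\mu$ on only $O(\mu^{-1}\log n)$ intervals of $Q$.

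Discard the affected pairs of intervals, for all $a$ and $\alpha$ in a common interval, and do the same with $P$ and $Q$ exchanged. This loses $O(L\ell^3\mu^{-1}\log n)$ adjacent pairs. Some remaining pair of intervals therefore has at least $\ell^2/k^9$ adjacent pairs. For all vertices and walls in these two intervals,
$$h_a(z_{\alpha\beta})=(1+O(\mu))\,h_a(z_{\alpha\beta'}),\qquad h_b(z_{\alpha\beta})=(1+O(\mu))\,h_b(z_{\alpha'\beta}). \tag{2}$$

Fix walls $\alpha_0,\beta_0$ in these intervals, and view the pieces of $P$ as subchains in $\beta_0^*$. Call a tuple of pieces *spread* if, in suitable affine coordinates with short coefficients, the pieces lie in a bounded region, each has diameter at most $\mu$, and any three span a triangle of area $\Omega(1)$.

*Claim.* For every fixed $\eta>0$, every set $S$ of at least $\ell^{1/2}$ pieces contains at least $(|S|n^{-\eta})^t$ spread $t$-tuples.

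We use Frostman's selection argument. For small $\theta>0$, choose a subchain $I$ maximizing $|S\cap I|/\operatorname{area}(\operatorname{conv}I)^\theta$. Then $|S\cap I|\ge|S|n^{-O(\theta)}$. Normalize a largest inscribed triangle, so that $\operatorname{conv}I$ has area and perimeter $\Theta(1)$. All but $O(1/\mu)$ pieces then have diameter at most $\mu$.

Split $I$ into $2t+1$ parts with equally many pieces of $S$. By maximality, the hull of each part has area $\Omega(1)$. Choose one small piece from each even part. Any three chosen pieces cut off three caps of area $\Omega(1)$, so by compactness they span area $\Omega(1)$. This proves the claim.

Now average as in the Kővári–Sós–Turán theorem. At least $\ell/k^{10}$ pieces of $Q$ have at least $\ell/k^{10}$ neighbours each. If $\eta$ and $\nu_0$ are small in terms of $t$, then some spread $t$-tuple of pieces of $P$ has at least $\ell^{1/2}$ common neighbours. By the claim, applied in $\alpha_0^*$, these include a spread $t'$-tuple. We obtain rows $R_i,R_i'$ $(i\le t)$ and columns $C_j,C_j'$ $(j\le t')$ satisfying (1) for all $i,j$.

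#### Step 2: A normal form

Take a vertex $a$ from each of the first, third and fifth pieces of $P$. The lines $h_a=0$ support the chain in $\beta_0^*$, and two of them meet at an angle bounded away from $0$ and $\pi$. Express the normalized coordinates of $\beta_0^*$ through these two functions $h_a$. The same formula defines an affine map $u:\mathbb R^4\to\mathbb R^2$. Define $v$ symmetrically.

By (2), if $\alpha$ is in the $i$-th piece and $\beta$ in the $j$-th, then
$$(u,v)(z_{\alpha\beta})=(u_i,v_j)+O(\mu).$$
Here the *nodes* $u_i$ are fixed points, any three of which span area $\Omega(1)$, and likewise for the $v_j$. Hence $(u,v)$ are affine coordinates on $\mathbb R^4$. The plane $\alpha^*$ is a graph $u=u_i+O(\mu)$ over $v$, with slope $O(\mu)$, and symmetrically for $\beta^*$.

The *ribbon* of a wall $\alpha$ is $\alpha^*$. The ribbon of a strip $a$ with neighbours $a^\pm$ is $\{h_a=0,\ h_{a^-}\ge0,\ h_{a^+}\ge 0\}$. By (2), its two walls do not cross over bounded $v$. There it is the union of the *virtual walls* obtained by interpolating their graphs linearly. The entry $(R,C)$ is wet iff $C^*$ meets the convex set
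$$K_R=\text{ribbon}(R)\cap\{q\le0\}.$$

We use the following fact repeatedly. A quadratic polynomial in two variables that has norm 1 and is $O(\mu)$ at five nodes is determined up to sign and $O(\mu)$, and it defines a uniformly nondegenerate conic.

On each column plane, $q$ changes sign between $R_i$ and $R_i'$, for every $i$. So there is a convex quadratic $\gamma_A(u)$ of norm 1, whose conic passes within $O(\mu)$ of all $u_i$, such that
$$q|_{C^*}\text{ is a positive multiple of }\gamma_A+O(\mu)\quad\text{for every column }C. \tag{3}$$

Next, project $K_{R_1}$ to the $v$-plane. The image comes within $O(\mu)$ of each $v_j$, because $(R_1,C_j')$ is wet. It does not contain a disc about $v_j$ whose radius is a large multiple of $\mu$. Otherwise $K_{R_1}$ would contain a triangle that $C_j^*$ must cross.

So the boundary of the image passes within $O(\mu)$ of every $v_j$. This boundary lies on at most three conics, coming from the two walls and the silhouette of $\{h_a=0,\,q=0\}$. Keeping a third of the column pairs, we may assume that all $v_j$ are within $O(\mu)$ of one conic $\gamma_B=0$, with $\gamma_B$ convex of norm 1.

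Let $N$ be the norm of $q$ in the coordinates $(u,v)$. By (3), $q(\cdot,v_j)$ is a multiple of $\gamma_A$ up to $O(\mu N)$, for every $j$. Comparing coefficients of degree two, one and zero in $u$ gives
$$q=N_A\gamma_A(u)+N_B\gamma_B(v)+O(\mu N). \tag{4}$$
We are in *Case I* if $N_A\ge N_B$ and in *Case II* otherwise. The larger coefficient is positive and of order $N$.

#### Step 3: Curves and obstacles on the quadric

Choose a *pole* $o$ on the conic $\gamma_A=0$, next to the last node. Let $x$ parametrize the lines through $o$, and write
$$u=(1-e)\,u_0(x)+e\,o,$$
where $u_0(x)$ is the other point of the conic on that line. Then $u_0$ is rational, and $\gamma_A(u)=-e(1-e)w(x)$ with $w$ rational. Near the other nodes, $(x,e)$ are coordinates of bounded distortion and $w=\Theta(1)$. Define $(y,e')$ for $v$ in the same way.

Discard the last row pair. Set aside the first column pair and the last two. We work in small constant neighbourhoods of the remaining points $(u_i,v_j)$, and write $x_i,y_j$ for their parameters. By (4), the quadric $\mathcal Q=\{q=0\}$ has coordinates $(x,y,s)$ there, with *height*
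$$s=e'\ \text{ in Case I},\qquad s=-e\ \text{ in Case II}.$$

By (3), a column gives a curve $\Gamma_C=C^*\cap\mathcal Q$. It is a graph over $x$ with $y=y_j+O(\mu)$, $s=O(\mu)$ and slopes $O(\mu)$.

A row gives an *obstacle* $O_R$. It consists of the points of $\mathcal Q$ that have the same $x$ and $v$ as some point of the ribbon, and no larger $e$. On $O_R$ we have $x=x_i+O(\mu)$. In Case I, $O_R$ is simply $K_R$ with the coordinate $e$ forgotten.

**(a)** *The entry $(R,C)$ is wet iff $\Gamma_C$ meets $O_R$.*

It suffices to treat one virtual wall $u=u_*(v)$. The points of $C^*$ with $x(u)=x(u_*(v))$ form a curve through the intersection point of the two planes. Along this curve $e(u)-e(u_*(v))$ increases, while $q$ decreases by (3). So $q\le0$ at the intersection point iff $e(u)\le e(u_*(v))$ at the zero of $q$.

**(b)** *Every point of $O_R$ is the apex of a sector in $O_R$ that opens upward at a constant angle, on a surface $x=\omega(y,s)$ of slope $O(\mu)$.*

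In Case I, take the triangle spanned by the point and by points of $K_R$ at the first and second-last column pairs. These exist by (1), and the direction toward the pole lies strictly between them. In Case II, each virtual wall contributes the part of such a surface that lies above a curve of slope $O(\mu)$.

By (b), a column curve that misses $O_R$ passes below it. Moreover, for $y=y_j+O(\mu)$, the lowest points of $O_R$ have height $O(\mu)$, since $R$ has a wet and a dry entry in the $j$-th pair.

For a dry entry, the vertical gap between $\Gamma_C$ and $O_R$ is positive. It is defined by a first-order formula of absolutely bounded size, with coefficients of height $n^{O(1)}$. By standard root bounds [5], it is at least
$$\rho=n^{-O(1)}.$$
Fix $J$ such that $\mu^{J-1}=o(\rho)$.

#### Step 4: Heights relative to a surface

Call errors $O(\mu^J)$ *negligible*. Let $\Delta_A(x)$ be the product of the denominator of $u_0$ with the numerator and denominator of $w$, and define $\Delta_B(y)$ likewise. A function is *tame* if, up to a negligible error, it is a polynomial of bounded degree divided by a bounded power of $\Delta_A\Delta_B$. For a function of one variable, only the corresponding $\Delta$ is used. Its *norm* is the largest coefficient.

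Two facts are immediate.

- A tame function of one variable that is $O(E)$ near enough nodes has norm $O(E)$, for $E\ge\mu^J$. It then varies by $O(\mu E)$ over distances $O(\mu)$.
- If a fixed-point system with such coefficients contracts by a factor $O(\mu)$, then $J$ rounds of substitution and Taylor expansion show that its solution is tame.

By (3) and the second fact, both coordinates of $\Gamma_C$ are tame functions of $x$.

Let $\Sigma(x,y)$ be tame, without error term, and of norm $O(\mu)$. Define
$$\psi_C(x)=(s-\Sigma)\big|_{\Gamma_C},\qquad \varphi_R(y)=\min\{\,s-\Sigma(x,y):(x,y,s)\in O_R\,\}.$$
The function $\psi_C$ is tame.

**(c)** *After passing to a sufficiently large constant fraction of the column pairs, every $\varphi_R$ agrees with a single tame function on the $O(\mu)$-neighbourhoods of all remaining $y_j$. It is attained there along continuous paths.*

The minimizer lies on the ribbon, since otherwise it could be lowered. So it lies on one of at most two walls, or in the interior of a strip. The set of $y$ at which a given type attains the minimum is semialgebraic of bounded complexity. Discard the boundedly many nodes near its endpoints, and pigeonhole over the $2t$ rows. Then each row has one type throughout. We may assume that at least five column pairs remain.

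*Wall type.* The restriction of $q$ to the wall has zeros within $O(\mu)$ of five nodes. So it is a multiple of $\gamma_B+O(\mu)$. Hence $e'$, and with it the whole minimizer, is tame in $y$.

*Interior type.* On the hyperplane $h_a=0$, use as coordinates $v$ and a linear coordinate $\xi$ along the strip, centred at the strip. The minimizer is a critical point of $s-\Sigma$ at fixed $y$, and $\Sigma$ has slope $O(\mu)$. By (4), this forces the strip to be within angle $O(\mu)$ of the tangent to $\gamma_A=0$ at $u_i$.

In Case II, $s=-e$ then has second derivative $\Theta(1)$ in $\xi$ and first derivative $O(\mu)$ at $\xi=0$. The criticality condition and $q=0$ form a contracting system for $(\xi,e')$.

In Case I, complete the square. By (4), this shifts $\xi$ by an affine function of $v$ with coefficients $O(\mu)$. The restriction of $q$ becomes a positive multiple of
$$K\xi^2+\gamma(v),\qquad \|\gamma\|=1,\quad K=\Omega(1).$$
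Criticality gives $K\xi=O(\mu)$. So $\gamma=O(\mu)$ at five nodes, and $\gamma=\gamma_B+O(\mu)$. In the unknowns $(K\xi,e')$, the criticality condition and $\gamma=-K^{-1}(K\xi)^2$ form a contracting system with bounded coefficients.

In both cases the minimizer is tame, which proves (c).

#### Step 5: Improving the surface

We maintain a surface $\Sigma$ and a number $E$ such that $\psi_C$ has norm $O(E)$ for all remaining columns. Initially $\Sigma=0$ and $E=\mu$.

Apply (c). If $(R,C)$ is wet, then by (a) we have $\psi_C(x)\ge\varphi_R(y)$ at some point of $\Gamma_C$. If $(R,C)$ is dry, consider a point where $\Gamma_C$ crosses the path of minimizers in projection to the $(x,y)$-plane. There $\psi_C(x)+\rho\le\varphi_R(y)$. All these points have $(x,y)=(x_i,y_j)+O(\mu)$.

Each row has a wet and a dry entry in every column pair. By continuity, $\varphi_R=O(E)$ at a point near each $y_j$, so $\varphi_R$ has norm $O(E)$. We may therefore move all arguments to the nodes, at a cost of $O(\mu E)$. Now (1) gives, with each inequality valid up to $O(\mu E)$,
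$$\psi_{C_j}(x_i)+\rho\ \le\ \varphi_{R_i}(y_j)\ \le\ \psi_{C_j'}(x_i)\ \le\ \varphi_{R_i'}(y_j)-\rho\ \le\ \psi_{C_j}(x_i)-\rho. \tag{5}$$
Hence $\rho=O(\mu E)$, and the four function values in (5) agree up to $O(\mu E)$.

All the $\psi_C$ lie, up to negligible errors, in a space $\{p(x)/\Delta_A^D:\deg p<D\}$ with $D$ bounded. Take $D$ of the nodes $x_i$ and the corresponding Lagrange basis $\Lambda_i$ of this space. Put
$$\Sigma'(x,y)=\sum_i\Lambda_i(x)\,\varphi_{R_i}(y),$$
using the tame functions from (c). For $C\in\{C_j,C_j'\}$, we have along $\Gamma_C$
$$\Sigma'=\sum_i\Lambda_i(x)\,\psi_C(x_i)+O(\mu E)=\psi_C(x)+O(\mu E).$$
So replacing $\Sigma$ by $\Sigma+\Sigma'$ replaces $E$ by $\mu E$.

We repeat this until $E=\mu^{J-1}$. All degrees stay bounded in terms of $J$ alone. So $t$ can be chosen to exceed them, and then $t'$ can be chosen to survive all applications of (c). The last round gives $\rho=O(\mu^J)$, contradicting the choice of $J$. ∎

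### A.2 Proof of Proposition 3

We first show that a few edges meet all triangles. Using Möbius normalization on well-separated clusters follows Erickson [13], and the alternation argument is of Davenport–Schinzel type.

**Lemma 6.** *Every family of pairwise edge-disjoint Delaunay triangles has $O(n^{8/5})$ members.*

*Proof.* **Classes.** Put $\varepsilon=n^{-1/500}$. Let $abc$ be a triangle whose shortest side $ab$ has length in $[w,2w)$, with $w$ a power of two. Let $o$ be a nearest point of $w\mathbb Z^3$ to $a$. For $x\in X$, put $x'=(x-o)/w$, and let $\hat x$ be the unit vector in direction $(1,x',|x'|^2)$.

The vectors $\hat a,\hat b,\hat c$ are uniformly linearly independent. Indeed, $a',b',c'$ range over a compact set of triples of distinct points of $\mathbb R^3\cup\{\infty\}$.

Classify the triangles by $w$, by $o$, and by the cells containing $\hat a,\hat b,\hat c$ in a partition of $S^4$ into $O(\varepsilon^{-4})$ cells of diameter $\varepsilon$. For a set $Z$ of triangles in one class, let $A_Z,B_Z,C_Z$ be its vertex sets of the three colours. We show that
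$$|Z|=O(n^{1/50})\,\big(|A_Z||B_Z||C_Z|\big)^{1/2}. \tag{6}$$
The sets $A_Z$ and $B_Z$ lie within distance $4w$ of $o$. So summing (6) over the classes gives $O(\varepsilon^{-12}n^{3/2+1/50}\log n)=O(n^{8/5})$.

**Coordinates.** Each triangle $z$ has a linear form $h_z$ that vanishes on its three vectors and is positive on all other $\hat x$. Take the sum of the integer forms of the two adjacent circumspheres, using the supporting plane for a hull triangle. Write $h_z(x)$ for $h_z(\hat x)$.

Let $f_0,f_1$ be an orthonormal basis of the orthogonal complement of one triangle of the class. After rescaling and splitting the class into four, we may assume that $h_z(f_0)=1$ and $h_z(f_1)=\tau_z\in[-1,1]$. All values $h_z(x)$ are then $O(1)$, and the nonzero ones are at least $n^{-O(1)}$.

Take any points $a_0,b_0,c_0$ of the three colours in the class. Expand $\hat x$, for $x$ of the first colour, in the basis $\hat a_0,\hat b_0,\hat c_0,f_0,f_1$. This shows that a fixed positive multiple of $h_z(x)$ equals
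$$h_z(a_0)+\xi\,h_z(b_0)+\xi'h_z(c_0)-\lambda_x(\tau_z), \tag{7}$$
where $\lambda_x$ is affine and $|\xi|,|\xi'|\le\theta=O(\varepsilon)$. The other colours are symmetric.

**Splitting.** Suppose that $h_z(b_0)\le H$ on $Z$. Sort $Z$ by $\tau_z$ and cut it into $T$ consecutive groups. For $x\in A_Z$, let $W(x)$ be the set of groups in which $x$ occurs. For each such set $W$, choose a representative $a_W$ with $W(a_W)=W$. Call a triangle $z$ with vertex $x\in A_Z$ *settled in $A$* if $h_z(a_{W(x)})\le5\theta H$.

We claim that each $x$ occurs in triangles not settled in $A$ in at most four groups. Put $a_0=a_{W(x)}$ and $\Phi=\max_{c\in C_Z}\lambda_c$. The values $h_z(c)$ are nonnegative and one of them is zero. So (7) for the third colour gives
$$|h_z(c_0)-\Phi(\tau_z)|\le\theta\,(h_z(a_0)+H).$$
Thus (7) equals $h_z(a_0)-\Psi(\tau_z)$ up to an error of at most $2\theta H+\theta^2h_z(a_0)$, where $\Psi=\lambda_x-\xi'\Phi$ is convex or concave.

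It follows that $\Psi(\tau_z)\le2\theta H$ on triangles containing $a_0$, while $\Psi(\tau_z)>2\theta H$ on unsettled triangles containing $x$. The set $\{\Psi>2\theta H\}$ has at most two components. Neither meets three groups of $W(x)$, because $a_0$ occurs in the middle one. This proves the claim. The same holds for $C_Z$.

**Recursion.** Let $H_j=O(1)\cdot(5\theta)^j$. Let $F(d,j)$ be the largest ratio $|Z|/(|A_Z||B_Z||C_Z|)^{1/2}$ over sets with $|Z|\le T^d$ for which some point $x_0$ of one of the colours has $h_z(x_0)\le H_j$ on $Z$.

Clearly $F(0,j)\le1$. For some constant $j_0$, the bound $H_{j_0}$ forces $x_0$ to lie in every triangle. Edge-disjointness then gives $F(d,j_0)\le1$.

The settled triangles form at most $2^{T+1}$ sets of level $j+1$. For the others, two colours have each point in at most four groups. By Cauchy–Schwarz,
$$F(d,j)\le4F(d-1,j)+2^{T+1}F(d,j+1).$$
Induction gives $F(d,0)\le8^d\,2^{(T+2)j_0}$. Taking $T=2^{300}$ and $d=\lceil\log_T n^2\rceil$ proves (6). ∎

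**Lemma 7.** *For $m\ge 1$, all but $O(n^{8/5}m^2)$ Delaunay tetrahedra are the central tetrahedron of a Delaunay join of two paths with $2m+1$ edges each.*

*Proof.* Cone the boundary of the hull to a vertex $\infty$, obtaining a triangulated 3-sphere. Call an edge *special* if it contains $\infty$ or belongs to a fixed maximal edge-disjoint family of Delaunay triangles. Otherwise call it *ordinary*. There are $M=O(n^{8/5})$ special edges, and every triangle contains one.

Vertex links are planar, so at most $6M$ triangles contain two special edges. Call a tetrahedron *regular* if it has no such triangle. It then avoids $\infty$ and has exactly two special edges, which are opposite.

Suppose that an ordinary edge $ab$ lies only in regular tetrahedra. Its link vertices are joined by a special edge alternately to $a$ and to $b$. So its degree is even and at least 4.

Every tetrahedron has at most four ordinary edges, and Euler's formula gives $f_3=f_1-f_0$ for the face numbers. Hence
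$$\sum_{\text{ordinary edges}}(\deg-4)\le4f_3-4(f_1-M)\le4M .$$
Only $O(M)$ terms are negative, and these equal $-1$. So all but $O(M)$ tetrahedra are *flat*, meaning that they are regular and all their ordinary edges have degree 4.

Start from a regular tetrahedron with special edges $\alpha_0,\beta_0$. Take $j$ steps around $\alpha_0$, and then $i$ steps around the opposite edge. Call the result $\sigma_{ij}$. These walks are reversible. So for all but $O(Mm^2)$ starting tetrahedra, every $\sigma_{ij}$ with $|i|,|j|\le m$ is flat, and both $\alpha_0$ and $\beta_0$ have degree above $2m+2$.

Let $\beta_j$ and $\alpha_i$ be the consecutive edges in the links of $\alpha_0$ and $\beta_0$. Suppose that $\sigma_{ij}$, $\sigma_{i+1,j}$ and $\sigma_{i,j+1}$ have the form $\alpha\cup\beta$ with the corresponding indices. They share an ordinary edge of degree 4, whose fourth tetrahedron must be $\alpha_{i+1}\cup\beta_{j+1}$. Induction in each quadrant completes the proof. ∎

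**The algorithm.** Mark each point independently with probability $n^{-1/10}$, repeating if none is marked. Put $m=\lceil10n^{1/10}\ln n\rceil$. Compute the Delaunay star of each marked point by a three-dimensional halfspace intersection, in time $O(n\log n)$. Call the resulting tetrahedra *marked*.

In expectation, $O(n^{19/10})$ tetrahedra are marked, and $O(n^{9/5})$ have exactly two marked vertices. Write each of the latter, in both ways, as $a_0a_1b_0b_1$ with $a_0,b_0$ marked. Follow the link of $b_0b_1$ from $a_0$ through $a_1$ to the next marked vertex. The unmarked vertices passed form a path $P$. Obtain $Q$ symmetrically. Give up after $2m+2$ steps, or if the paths intersect or one has no edge.

Accept $P*Q$ if the following conditions hold.

1. All its tetrahedra have the same orientation, and each boundary triangle has a marked tetrahedron on its other side.
2. All its triangles are locally Delaunay.
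3. None of its tetrahedra contains $a_0$, $b_0$, or an EMST neighbour of $P\cup Q$ outside $P\cup Q$.

Conditions 1 and 2 are checked by (T1) and table lookup. For condition 3, the number of tetrahedra containing a point equals the winding number of the boundary of the join around it. Coning the boundary to $a_1$ turns this into $O(1)$ range queries per point. So each candidate costs $O(L^{17/9+\varepsilon})$.

*An accepted join is Delaunay.* Suppose that $x\in X$ lies inside the circumsphere of one of its tetrahedra. Among these and the marked tetrahedra, choose one that minimizes the power of $x$. It is unmarked. It also contains $x$, since otherwise condition 2 gives a neighbour of smaller power.

The boundary of the join consists of Delaunay triangles on $P\cup Q$. So the winding number is constant along each Delaunay edge, away from endpoints in $P\cup Q$. If $x\notin P\cup Q$, follow the EMST from $x$ to the last vertex before $P\cup Q$. If $x\in P\cup Q$, follow the Delaunay edge from $x$ to $a_0$ or $b_0$. Either way, condition 3 fails.

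Thus every accepted join is an entire connected component of the unmarked tetrahedra, and duplicates are easily removed. We find the remaining tetrahedra by a search from the marked ones that does not enter accepted joins. It uses one query (T2) per new tetrahedron or hull triangle.

Consider a central tetrahedron as in Lemma 7. Except with probability $O(n^{-10})$, each of the four half-paths contains a marked vertex. The tetrahedron is then marked or lies in an accepted join. So the search finds $O(n^{8/5}m^2)=\tilde O(n^{9/5})$ tetrahedra in expectation.

With $S=n^{19/10}$ in (T2), the total expected time is
$$O\big(n^{19/10+\varepsilon}+n^{9/5}L^{17/9+\varepsilon}\big)=O(n^{1.99}).\qquad∎$$
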